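# Gaussian Smoothing of Quantized Neural Networks under Feedback: Frozen Noise and a Sharp Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that quantization noise which is drawn once, and then reused adaptively, can be replaced by Gaussian noise in total variation. The error is at most $C(\mathbb E\sum_kp_k^3)^{1/2}$, where $p_k$ are the leverage scores of the subspace that the computation explores in the Gaussian model. The computation may be discontinuous, and $C$ is absolute. For $L$ layers of width $n$, quantized with dither after randomized Hadamard rotations, this gives error $C\sqrt{LT^3/n}$ over $T$ passes, for all weights, activations and feedback loops. The rate is optimal. We also transfer rare-event bounds and Lyapunov drift conditions from the Gaussian surrogate to the quantized loop.

## 1. Introduction

The weights of a low-bit neural controller are rounded once. The same rounding errors then act at every time step, on signals that they have already influenced. A Gaussian model of these errors has to account for this dependence before it can support a closed-loop guarantee.

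Salishev, Makarov and Granichin (2026) propose the Gaussian average of a quantized network, over its data or its parameters, as a smooth surrogate. They obtain the Gaussian law from a central limit theorem for one preactivation with independent uniform residuals. They leave open which property of the latent geometry justifies the surrogate beyond one layer, and how to bound the probability of a bad event in closed loop. We answer both questions in their noise model, with the weight residuals frozen throughout the run.

A network meets its residuals through linear measurements, each chosen from the results of earlier ones. We show that the entire record of such measurements is close to its Gaussian counterpart whenever the measured subspace is well spread over the coordinates. This condition has to be checked *only in the Gaussian model*. For that reason it holds automatically after the randomized Hadamard rotations used in weight quantization (Tseng et al., 2024).

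The closest earlier result known to us is the entropic limit theorem of Bubeck and Ganguly (2018, Theorem 3). It treats $m$ measurements of $d$ independent variables, fixed in advance, and its bound is at best of order $m^2/d$. This does not tend to zero even for one product with an $n\times n$ noise matrix. Reeves (2016) treats random projections independent of the measured vector.

Adaptive reuse of a matrix is studied in the universality theory of message passing and first-order methods (Bayati et al., 2015; Dudeja et al., 2023; Han, 2025; Dwivedi and Kim, 2026). These results allow more general matrix laws than ours, but concern regular nonlinearities and observables over a fixed or slowly growing number of steps. Here both are merely measurable, and the horizon is a power of the width.

The contributions are as follows.

- We give a pointwise Edgeworth formula, with dimension-free remainder, for linear images of product measures (Theorem 6).
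- We prove the adaptive Gaussian comparison (Theorem 7), a converse for every subspace (Theorem 8), and a bound for exponentially rare events (Theorem 9).
- For rotated networks of fixed depth, we show that $n^{1/3}$ passes is the sharp horizon in total variation. Exponentially small failure bounds transfer up to nearly $n^{1/2}$ passes (Theorem 10).

The proofs use several known ideas. Fourier inversion followed by the Brascamp–Lieb inequality is Ball's (1989) method for cube sections; see also Rudelson and Vershynin (2015). We condition a Gaussian vector on adaptive measurements as in Bolthausen (2014), and reveal it continuously as in stochastic localization (Eldan, 2013). The new steps are a matching lower bound in Ball's method and a martingale estimate for the Edgeworth term.

## 2. Model

Throughout, $|\cdot|$ is the Euclidean norm, $Z\sim\mathcal N(0,1)$, and $\phi$ is the standard normal density in the relevant dimension.

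Let $Q_\Delta$ round to the grid $\Delta\mathbb Z$, without clipping. Subtractive dithering replaces a number $w$ by $Q_\Delta(w+U)-U$, with $U$ uniform on $[-\Delta/2,\Delta/2]$. For independent dithers, the residuals are exactly independent and uniform (Lipshitz et al., 1992). We write them as $\sqrt s\,X_k$, where $s=\Delta^2/12$ and $X_k$ is uniform on $[-\sqrt3,\sqrt3]$. We call this *uniform noise*. The main comparison holds for a wider class.

**Definition 1.** A vector $X\in\mathbb R^d$ is *admissible of order* $r\ge2$, with constant $K$, if its coordinates are independent, have densities $f_k\le K$, satisfy $\mathbb Ee^{|X_k|/K}\le K$, and share their first $r$ moments with $Z$.

Uniform noise has order $r=3$. Positive constants $c,C$ depend only on $r,K$ and may change between occurrences. Constants $C_j$ may also depend on $j$.

**Definition 2.** An *adaptive scheme* with $N$ steps has a random seed $\zeta$ independent of $X$. At step $i$ it chooses $a_i\in\mathbb R^d$ as a measurable function of $\zeta$ and the previous answers, and receives the answer $\langle a_i,X\rangle$. Its *record* consists of the seed and all answers. Its *leverage scores* $p_1,\dots,p_d$ are the diagonal entries of the orthogonal projector onto $\operatorname{span}(a_1,\dots,a_N)$.

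We write $\mathbb P$ for probabilities under the given noise and $\mathbb Q$ for probabilities when $X\sim\mathcal N(0,I)$. Thus
$$
\frac{d\mathbb P}{d\mathbb Q}=\rho(X),\qquad \rho(x)=\prod_k\frac{f_k(x_k)}{\phi(x_k)}.
$$
All events $E$ below are determined by the record, and $\mathrm{TV}=\sup_E|\mathbb P(E)-\mathbb Q(E)|$.

It is convenient to reveal the answers continuously. Let $v_i$ be the normalized component of $a_i$ orthogonal to the previous queries, and put $y_i=\langle v_i,X\rangle$. If that component vanishes, put $v_i=0$ and let $y_i$ be a fresh standard normal variable. The record is a function of $(\zeta,y_1,\dots,y_N)$.

Interpolate the partial sums of the $y_i$ by independent Brownian bridges to obtain a path $(B_t)_{0\le t\le N}$. Let $\mathcal F_t$ be generated by $\zeta$ and this path up to time $t$. With $v(t)=v_i$ on $(i-1,i]$, define
$$
u(t)=\int_0^tv\,dB,\qquad \Pi(t)=\int_0^tvv^\top dt',\qquad p_k(t)=\Pi_{kk}(t).
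$$
Then $0\preceq\Pi(t)\preceq I$, $u(t)\in\operatorname{range}\Pi(t)$, and $p_k(N)=p_k$. For deterministic $u$ and $0\preceq\Pi\preceq I$, set
$$
\Lambda(u,\Pi)=\mathbb E\rho(u+G),\qquad G\sim\mathcal N(0,I-\Pi).
$$

**Lemma 3.** Under $\mathbb Q$, $B$ is a Brownian motion independent of $\zeta$. For every stopping time $\sigma\le N$, the density of $\mathbb P$ relative to $\mathbb Q$ on $\mathcal F_\sigma$ is $\Lambda_\sigma:=\Lambda(u(\sigma),\Pi(\sigma))$.

**Proof.** Work under $\mathbb Q$. Suppose that, given $\mathcal F_{i-1}$, the vector $X$ has law $\mathcal N(u(i-1),I-\Pi(i-1))$. Then $y_i$ is conditionally standard normal and independent of $X-y_iv_i$. The next piece of $B$ is therefore Brownian, and for $t\in[i-1,i]$ the law of $y_i$ given $\mathcal F_t$ is $\mathcal N(B_t-B_{i-1},i-t)$.

By induction, $X$ given $\mathcal F_t$ has law $\mathcal N(u(t),I-\Pi(t))$ for every $t$. The conditional characteristic functions are bounded continuous martingales, so optional stopping extends this law to $\sigma$. Now average $\rho(X)$ given $\mathcal F_\sigma$. ∎

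We use the Gaussian form of the geometric Brascamp–Lieb inequality (Ball, 1989; Chen et al., 2015). If $\xi\sim\mathcal N(0,\Sigma)$ and $\Sigma\preceq I$, then for measurable $g_k$,
$$
\mathbb E\prod_k|g_k(\xi_k)|\le\prod_k\|g_k(\xi_k)\|_{1/\Sigma_{kk}}.\tag{1}
$$
A factor with $\Sigma_{kk}=0$ is $|g_k(0)|$.

Put $M_k(z)=\mathbb E_{\mathbb P}e^{zX_k}$ and $A_k(z)=M_k(z)e^{-z^2/2}$. Define $\Psi_k(x,0)=\log A_k(x)$ and, for $p>0$,
$$
e^{\Psi_k(x,p)/p}=\mathbb E|A_k(x+\mathrm i\sqrt pZ)|^{1/p}
=\frac{e^{-x^2/(2p)}}{\sqrt{2\pi p}}\int_{\mathbb R}|M_k(x+\mathrm it)|^{1/p}dt.\tag{2}
$$

**Lemma 4.** Let $0\preceq\Pi\preceq I$ have diagonal entries $p_k\le1/2$. Let $u\in\operatorname{range}\Pi$ satisfy $|u_k|<1/(2K)$ for all $k$, and let $\xi\sim\mathcal N(0,\Pi)$. Then
$$
\Lambda(u,\Pi)=\mathbb E\prod_kA_k(u_k+\mathrm i\xi_k),\qquad
\mathbb E\prod_k|A_k(u_k+\mathrm i\xi_k)|\le e^{\sum_k\Psi_k(u_k,p_k)}.\tag{3}
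$$
For uniform noise, the restriction on $|u_k|$ is unnecessary.

**Proof.** The inequality is (1). The function $f_k(t)e^{|t|/(2K)}$ belongs to $L^1\cap L^2$, so Plancherel's theorem makes (2) finite. For uniform noise, any exponential weight is allowed here.

We next check that $\Lambda(\cdot,\Pi)$ is continuous near $u$. Put $q_k=1/(1-p_k)\in[1,2]$. The density of $G_k$ is proportional to $\phi^{q_k}$. Hence (1), with $\Sigma=I-\Pi$, shows that $\Lambda$ is a bounded multilinear form in the functions
$$
t\longmapsto f_k(u_k+t)e^{u_kt+u_k^2/2}\quad\text{in }L^{q_k}(\mathbb R).
$$
Each of them depends continuously on $u_k$ in that space.

Let $W=\Pi^{1/2}$ and $Y=WX+(I-\Pi)^{1/2}G'$, with $G'$ an independent standard Gaussian vector. Under $\mathbb Q$, $Y$ is standard Gaussian, and $X$ given $Y=y$ has law $\mathcal N(Wy,I-\Pi)$. Under $\mathbb P$, therefore, $Y$ has density $\phi(y)\Lambda(Wy,\Pi)$. Its Laplace transform is
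$$
e^{z^\top z/2}\prod_kA_k((Wz)_k).
$$
Choose $y_0$ with $Wy_0=u$. The transform is integrable along $z=y_0+\mathrm it$ by the inequality in (3). Fourier inversion of $e^{\langle y_0,y\rangle}\phi(y)\Lambda(Wy,\Pi)$ at its continuity point $y_0$ gives the identity in (3). ∎

## 3. Main Result

We first evaluate $\Lambda$ pointwise. An estimate that is only valid on average for each fixed subspace would not suffice, because $\Pi(t)$ depends on the answers.

On a disc around zero of radius depending only on $K$, the functions $\psi_k=\log A_k$ are analytic and uniformly bounded. They vanish to order at least $r+1$. Cauchy's estimates give, on a smaller disc,
$$
|\psi_k'(z)|\le C|z|^r,\qquad
\Big|\psi_k(z)-\sum_{j=r+1}^{2r-1}c_{kj}z^j\Big|\le C|z|^{2r},\tag{4}
$$
with real coefficients $|c_{kj}|\le C$. Define
$$
H_j(x;p)=\mathbb E(x+\mathrm i\sqrt pZ)^j,\qquad
S_k(x,p)=\sum_{j=r+1}^{2r-1}c_{kj}H_j(x;p).
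$$
The Hermite polynomials $H_j$ satisfy $(\partial_p+\frac12\partial_x^2)H_j=0$. For uniform noise,
$$
M_k(z)=\frac{\sinh(\sqrt3z)}{\sqrt3z},\qquad
S_k(x,p)=-\frac{x^4-6px^2+3p^2}{20}.
$$

**Lemma 5.** There is $a=a(r,K)>0$ such that, for $p\ge0$ and $w:=x^2+p\le a^2$,
$$
\Psi_k(x,p)\le S_k(x,p)+Cw^r.
$$

**Proof.** The case $p=0$ follows from (4), so let $p>0$. We choose a small constant $b$ first, and then $a\le b$. Let $\bar t$ denote $t$ clipped to $[-b,b]$, put $\gamma(t)=\psi_k(x+\mathrm i\bar t)$, and let $\xi=\sqrt pZ$. Clipping changes the Taylor polynomial in (4) by at most $C|\xi|^{2r}$. Hence
$$
|\mathbb E\gamma(\xi)-S_k(x,p)|\le Cw^r,\qquad \mathbb E|\gamma'(\xi)|^2\le Cw^r.\tag{5}
$$

The part of (2) with $|t|\le b$ is at most $\mathbb Ee^{g(Z)}$, where $g(z)=p^{-1}\operatorname{Re}\gamma(\sqrt pz)$. The Maurey–Pisier inequality (Pisier, 1986) states that
$$
\mathbb Ee^{g(Z)-\mathbb Eg(Z)}\le\mathbb Ee^{\pi^2g'(Z)^2/8}.
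$$
For small enough $b$, (4) gives
$$
\tfrac{\pi^2}8g'(Z)^2\le Cx^{2r}/p+\min\{Cp^{r-1}Z^{2r},\,Z^2/4\}.
$$
Since $e^y\le1+ye^y$, the exponential of the minimum has mean at most $1+Cp^{r-1}$. By (5), this part of (2) is at most $\exp((S_k+Cw^r)/p)$.

Now let $|t|\ge b$ and $\theta\in\mathbb R$. The set of $y\in[-2,2]$ for which $ty-\theta$ is within $\delta$ of $2\pi\mathbb Z$ has length at most $C\delta$. Since $f_k\le K$ and $\mathbb P(|X_k|\le2)\ge3/4$, a small choice of $\delta$ gives $\mathbb E_{\mathbb P}\cos(tX_k-\theta)\le1-2c$. Thus $|M_k(\mathrm it)|\le1-2c$.

Also $|M_k(x+\mathrm it)-M_k(\mathrm it)|\le C|x|$, so $|M_k(x+\mathrm it)|\le1-c$ for small $a$. Plancherel's theorem gives $\int|M_k(x+\mathrm it)|^2dt\le C$. The remaining part of (2) is therefore at most $Cp^{-1/2}e^{-c/p}$.

Decrease $a$ so that $|S_k|\le c/2$. The last bound is then at most $Cp^{r-1}e^{S_k/p}$. Adding the two parts and taking logarithms proves the lemma. ∎

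**Theorem 6 (Pointwise estimate).** There is $\varepsilon_0=\varepsilon_0(r,K)\in(0,1)$ with the following property. Let $0\preceq\Pi\preceq I$, $p_k=\Pi_{kk}$ and $u\in\operatorname{range}\Pi$. If $\varepsilon:=\sum_k(u_k^2+p_k)^r\le\varepsilon_0$, then
$$
\Big|\log\Lambda(u,\Pi)-\sum_kS_k(u_k,p_k)\Big|\le C\varepsilon.\tag{6}
$$

**Proof.** Put $S=\sum_kS_k(u_k,p_k)$ and $Y=e^{-S}\prod_kA_k(u_k+\mathrm i\xi_k)$, with $\xi\sim\mathcal N(0,\Pi)$. Lemmas 4 and 5 give
$$
e^{-S}\Lambda=\mathbb EY,\qquad \mathbb E|Y|\le e^{C\varepsilon}.\tag{7}
$$
This proves the upper bound on $\log\Lambda$.

For the lower bound, let $\gamma_k$ be the function in (5) with $x=u_k$, and put $D=\sum_k\gamma_k(\xi_k)-S$. Since $\Pi\preceq I$, the Gaussian Poincaré inequality and (5) yield
$$
|\mathbb ED|\le C\varepsilon,\qquad
\mathbb E|D|^2\le|\mathbb ED|^2+\sum_k\mathbb E|\gamma_k'(\xi_k)|^2\le C\varepsilon.
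$$
On the event $\mathcal B=\{\max_k|\xi_k|\le b\}$ we have $Y=e^D$. By Markov's inequality, $\mathcal B^c$ has probability at most $C\sum_kp_k^r\le C\varepsilon$. Cauchy–Schwarz then gives $\mathbb E|D|\mathbf 1_{\mathcal B^c}\le C\varepsilon$.

For every complex $z$,
$$
\operatorname{Re}e^z+|e^z|\ge2+2\operatorname{Re}z-C|z|^2.
$$
For $|z|\le1$ this follows from Taylor's formula. For $|z|>1$ it holds with $C\ge4$ because the left side is nonnegative. Since $\operatorname{Re}Y+|Y|\ge0$ on $\mathcal B^c$ as well,
$$
\mathbb E\operatorname{Re}Y+\mathbb E|Y|
\ge\mathbb E\big[(2+2\operatorname{Re}D-C|D|^2)\mathbf 1_{\mathcal B}\big]\ge2-C\varepsilon.
$$
By (7), $e^{-S}\Lambda\ge1-C\varepsilon$. This gives (6) for small $\varepsilon_0$. ∎

The sum in (6) is not small term by term. For uniform noise, its absolute terms have total size about $\sum_kp_k^2$, which is of order $LT^2$ in the network application. The next proof shows that no adaptive choice can prevent their cancellation.

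**Theorem 7 (Adaptive Gaussian comparison).** Consider admissible noise of order $r$ and any adaptive scheme. For integers $j\ge1$, put
$$
\Theta_j=\sum_k\big(\mathbb E_{\mathbb Q}\,p_k^{rj}\big)^{1/j}.
$$
Then
$$
\mathrm{TV}\le C\Big(\mathbb E_{\mathbb Q}\sum_kp_k^r\Big)^{1/2}.\tag{8}
$$
Moreover, for every event $E$ and every $\eta\in(0,1]$,
$$
\mathbb P(E)\le e^\eta\,\mathbb Q(E)+C_j(\Theta_j/\eta^2)^j.\tag{9}
$$
The same inequality holds with $\mathbb P(E)$ and $\mathbb Q(E)$ exchanged.

**Proof.** All norms and stochastic integrals are taken under $\mathbb Q$. Let $S(t)$ and $\varepsilon(t)$ be the quantities of Theorem 6 at $(u(t),\Pi(t))$. Let $\tau$ be the first time at which $|S(t)|\ge\eta/2$ or $\varepsilon(t)\ge c_0\eta$, with $\tau=\infty$ if there is none. Put $\sigma=\min\{\tau,N\}$.

Both processes are continuous and start at zero. For a small constant $c_0$, Theorem 6 therefore gives $|\log\Lambda_\sigma|\le\eta$. The events $\{\tau\le N\}$ and $E\cap\{\tau=\infty\}$ belong to $\mathcal F_\sigma$. By Lemma 3,
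$$
\mathbb P(E)\le e^\eta\mathbb Q(E)+e\,\mathbb Q(\tau\le N),\qquad
\mathbb Q(E)\le e^\eta\mathbb P(E)+\mathbb Q(\tau\le N).\tag{10}
$$

To estimate $\mathbb Q(\tau\le N)$, set
$$
\mathcal E=\sum_k\Big(\sup_{t\le N}u_k(t)^2+p_k\Big)^r.
$$
The martingale $u_k$ has quadratic variation $p_k(t)$. Minkowski's inequality and the Burkholder–Davis–Gundy (BDG) inequality give
$$
\|\mathcal E\|_j\le C_j\Theta_j.\tag{11}
$$

Define the vectors $h(t),g(t)$ by
$$
h_k(t)=\partial_xS_k(u_k(t),p_k(t)),\qquad
g_k(t)=\partial_x^2S_k(u_k(t),p_k(t))\,(v(t))_k.
$$
The operator $\partial_p+\frac12\partial_x^2$ annihilates both $S_k$ and $\partial_xS_k$. Itô's formula therefore gives
$$
dS=\langle h,v\rangle\,dB,\qquad dh=g\,dB.
$$
For $x^2+p\le1$ we have $|\partial_xS_k|^2\le C(x^2+p)^r$ and $|\partial_x^2S_k|^2\le C(x^2+p)^{r-1}$. Consequently,
$$
\sup_{t\le\sigma}|h(t)|^2\le C\mathcal E,\qquad \int_0^\sigma|g|^2dt\le C\mathcal E.\tag{12}
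$$

Now apply Itô's formula to $h^\top(I-\Pi)h$. This process is nonnegative and starts at zero, and $d\Pi=vv^\top dt$. Hence
$$
\int_0^\sigma\langle h,v\rangle^2dt
\le\int_0^\sigma|g|^2dt+2\int_0^\sigma h^\top(I-\Pi)g\,dB.\tag{13}
$$
By (12), the last integral has quadratic variation at most $C\mathcal E^2$. The left side of (13) is the quadratic variation of $S$ at time $\sigma$. Two applications of BDG, followed by (11), give
$$
\|S(\sigma)\|_{2j}^2\le C_j\|\mathcal E\|_j\le C_j\Theta_j.
$$
Markov's inequality now yields
$$
\mathbb Q(\tau\le N)\le\mathbb Q(\mathcal E\ge c_0\eta)+\mathbb Q(|S(\sigma)|\ge\eta/2)\le C_j(\Theta_j/\eta^2)^j.
$$
Together with (10), this proves (9) in both directions.

Finally, $|\log\Lambda_N|>\eta$ implies $\tau\le N$. Taking $j=1$, we obtain
$$
\mathrm{TV}\le\mathbb E_{\mathbb Q}(1-\Lambda_N)_+
\le\int_0^1\min\{1,C\Theta_1/\eta^2\}\,d\eta\le C\sqrt{\Theta_1}.\qquad∎
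$$

Conversely, a large cubic leverage sum always allows uniform noise to be detected.

**Theorem 8 (Converse).** Let the noise be uniform, and let $\Pi\ne0$ be any fixed orthogonal projector. Put $p_k=\Pi_{kk}$ and $\Theta=\sum_kp_k^3$. There is a scheme that measures $\Pi X$, makes one further measurement, and has $\mathrm{TV}\ge1-C/\Theta$.

**Proof.** Having obtained $u=\Pi X$, query the vector $(H_3(u_k;p_k))_k$. The record then determines
$$
J=\sum_k\big[H_3(u_k;p_k)X_k-3p_kH_2(u_k;p_k)\big].
$$
This is the fourth-order Hermite (Wick) polynomial in $X$ associated with the tensor $\sum_k(\Pi e_k)^{\otimes3}\otimes e_k$. The tensor has squared norm $\Theta$ and diagonal entries $p_k^3$. Thus
$$
J=\sum_{|\alpha|=4}t_\alpha\prod_kH_{\alpha_k}(X_k;1),\qquad
\sum_\alpha t_\alpha^2\le24\Theta,\qquad t_{4e_k}=p_k^3.
$$
Under both laws, $H_j(X_k;1)$ is centered for $j=1,2,3$. The mean of $H_4(X_k;1)$ is $0$ under $\mathbb Q$ and $-6/5$ under $\mathbb P$. The two means of $J$ therefore differ by $6\Theta/5$.

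After centering, terms whose multi-indices have different supports are orthogonal, and each support carries at most three terms. Both variances are thus at most $C\Theta$. Chebyshev's inequality finishes the proof. ∎

Even when the two laws can be distinguished, sufficiently rare events remain rare.

**Theorem 9 (Rare events).** Let the noise be uniform, $\ell=\log(N+d)$ and $0<p\le c/\ell^2$. For every adaptive scheme with $N$ steps and every event $E$,
$$
\mathbb P(E)^2\le e^{CNp^2\ell^4}\Big(\mathbb Q(E)+\mathbb Q\big(\max_kp_k>p\big)\Big).\tag{14}
$$

**Proof.** Replace all queries by zero, starting with the first that would raise a leverage score above $p$. The modified record determines the original event $E\cup\{\max_kp_k>p\}$. By Cauchy–Schwarz, it suffices to prove $\mathbb E_{\mathbb Q}\Lambda_N^2\le e^{CNp^2\ell^4}$ for schemes with all $p_k\le p$. We omit the index $k$ from $M,A,\Psi,S$.

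*Step 1: a global bound on $\Psi$.* We claim that, for $0\le q\le c$,
$$
\Psi(x,q)\le-c\min\{x^4,x^2\}\qquad\text{if }x^2\ge12q.\tag{15}
$$
For $|x|\le a$, this follows from Lemma 5 after decreasing $a$, since $S(x,q)\le-x^4/40$. For $|x|>a$,
$$
\frac{|M(x+\mathrm it)|^2}{M(x)^2}
=\frac{1+\sin^2(\sqrt3t)/\sinh^2(\sqrt3x)}{1+t^2/x^2}\le\frac1{1+ct^2/x^2}.
$$
Indeed, the fraction in the numerator is at most $\min\{\vartheta t^2/x^2,C\}$ for a constant $\vartheta<1$. Inserting this into (2) and using Bernoulli's inequality gives $\Psi(x,q)\le\log A(x)+q\log(C|x|)$.

Finally, $M(x)<e^{x^2/2}$ for $x\ne0$ and $\log M(x)\le\sqrt3|x|$. Hence $\log A(x)\le-cx^2$ for $|x|>a$, and (15) follows.

*Step 2: a martingale majorant.* Put $\beta=4p\ell$. Define the even function $F_0$ by
$$
F_0(0)=S(0,p),\qquad F_0''(x)=-\tfrac35\big(\min\{x^2,\beta\}-p\big).
$$
Then $0\le F_0(x)-S(x,p)\le x^4\mathbf 1_{\{x^2>\beta\}}$. For $0\le q\le p$, let $F(x,q)=\mathbb EF_0(x+\sqrt{p-q}\,Z)$. This function is even in $x$ and satisfies
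$$
F\ge S,\quad F_q+\tfrac12F_{xx}=0,\quad |F_{xx}|\le\beta,\quad |F_{xq}|\le\sqrt\beta,\quad F(0,0)\le Cp^2/d.
$$
In particular, $F(x,q)\ge-\beta x^2$ when $x^2\ge\beta$. By (15), $\Psi\le F$ when $x^2$ exceeds a sufficiently large constant multiple of $\beta$. Applying Lemma 5 to the remaining $x$, we obtain
$$
\Psi(x,q)\le F(x,q)+C\beta^2(x^2+q)\qquad\text{for all }x\in\mathbb R.
$$

Put $\omega_i=1+\max_{t\in[i-1,i]}(B_t-B_{i-1})^2$ and $\Omega=\sum_{i\le N}\omega_i$, so that $\sum_k(u_k(N)^2+p_k)\le\Omega$. With $h_k(t)=F_x(u_k(t),p_k(t))$, Lemma 4 and Itô's formula give
$$
\log\Lambda_N\le\mathcal M+C\beta^2\Omega,\qquad \mathcal M=\int_0^N\langle h,v\rangle\,dB.\tag{16}
$$

*Step 3: the quadratic variation.* We have $h(0)=0$ and $\sum_k(p_k(t)-p_k(t'))^2\le p|t-t'|$. The derivative bounds on $F$ imply
$$
|h(t)-h(t')|^2\le2\beta^2\big(|u(t)-u(t')|^2+|t-t'|\big).\tag{17}
$$
We use the dyadic argument of Rademacher and Menshov. Each interval $(0,i-1]$ is a disjoint union of at most $C\ell$ dyadic intervals with integer endpoints. Write $\delta_Ih$ for the increment of $h$ over such an interval $I\subset(0,N]$. The Cauchy–Schwarz and Bessel inequalities give
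$$
\sum_i\langle h(i-1),v_i\rangle^2\le C\ell\sum_I|\delta_Ih|^2\le C\ell^2\beta^2\Omega.
$$
For the last inequality, (17) and the orthogonality of the $v_i$ bound the contribution of each interval length by $2\beta^2\Omega$.

Also $|h(t)-h(i-1)|^2\le2\beta^2\omega_i$ on $[i-1,i]$. Hence the quadratic variation satisfies $\langle\mathcal M\rangle\le C\ell^2\beta^2\Omega$. By (16) and Cauchy–Schwarz,
$$
\mathbb E_{\mathbb Q}\Lambda_N^2\le
\big(\mathbb E_{\mathbb Q}e^{4\mathcal M-8\langle\mathcal M\rangle}\big)^{1/2}
\big(\mathbb E_{\mathbb Q}e^{C\ell^2\beta^2\Omega}\big)^{1/2}.
$$
The first factor is at most one. The $\omega_i$ are independent and identically distributed with an exponential moment, and $\ell\beta=4p\ell^2$ is small. The second factor is therefore at most $e^{CNp^2\ell^4}$. ∎

## 4. Examples

### 4.1 Binary perceptron with quantized input

Let $W\in\{-1,1\}^{m\times n}$ have orthogonal rows, and let $f(x)=F(Wx)$ for any measurable $F$ with values in $[0,1]$. The map $F$ may contain arbitrarily many discontinuous layers. Every leverage score equals $m/n$. For uniform noise and the Gaussian average $g(x,s)=\mathbb Ef(x+\xi)$, $\xi\sim\mathcal N(0,sI)$, Theorem 7 gives
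$$
|\mathbb Ef(x+\sqrt sX)-g(x,s)|\le Cm^{3/2}/n\qquad\text{for every }x.
$$
No bound on the local oscillation of $f$ is needed.

### 4.2 Deep networks with frozen quantized weights

Let $W_1,\dots,W_L$ be arbitrary fixed $n\times n$ matrices, where $n\ge2$ is a power of two. Smaller matrices can be padded with zeros. Let $\mathsf H_n$ be the orthogonal Walsh–Hadamard matrix. Put $R_l=\mathsf H_nD_l$ and $R_l'=\mathsf H_nD_l'$, where the diagonal matrices $D_l,D_l'$ contain independent uniform signs.

Quantizing $R_lW_lR_l'^\top$ once, with subtractive dither, gives the effective weights
$$
\widehat W_l=W_l+\sqrt s\,R_l^\top X_lR_l',\tag{18}
$$
where the entries of the $X_l$ are uniform noise. Under $\mathbb Q$, (18) is $W_l$ plus independent $\mathcal N(0,s)$ entries. Expectations under $\mathbb Q$ are thus Gaussian averages over the parameters.

A *$T$-pass procedure* is any measurable, possibly randomized procedure that uses each $\widehat W_l$ in at most $T$ adaptively chosen matrix-vector products $\widehat W_lh$ or $\widehat W_l^\top h$. It may know the $W_l$, but has no other access to the signs or the dither. This covers recurrent networks, interaction with a plant, and backpropagation through frozen layers, with arbitrary activation functions. We include the signs in the final record, so they may be disclosed after the run.

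**Theorem 10 (Sharp horizon).** Put $\delta=\sqrt{LT^3/n}$.

1. Every $T$-pass procedure satisfies $\mathrm{TV}\le C\delta$. For every event $E$, integer $j\ge1$ and $\eta\in(0,1]$,
$$
\mathbb P(E)\le e^\eta\,\mathbb Q(E)+C_j(\delta/\eta)^{2j}.
$$
2. If $T\le\lambda\le cn/(LT\log^4(Ln))$, then for every $T$-pass procedure,
$$
\mathbb Q(E)\le e^{-\lambda}\quad\Longrightarrow\quad\mathbb P(E)\le\sqrt{3Ln}\,e^{-\lambda/4}.
$$
3. There is an absolute $T_0$ such that, for every power of two $T\in[T_0,n]$, some $T$-pass procedure has both $\mathrm{TV}\ge c\min\{1,\delta\}$ and $\mathrm{TV}\ge1-C/\delta^2$.

**Proof.** Regard the signs as part of the seed. A forward product is determined by the $n$ coordinates of $X_lR_l'h$, and a transposed product by those of $X_l^\top R_lh$. The procedure is therefore an adaptive scheme with $d=Ln^2$ and $N=LnT$.

Fix a layer. Let $V'$ and $V$ be the spans of its forward and transposed query vectors. Let $\pi_b'$ and $\pi_a$ be the leverage scores of $R_l'V'$ and $R_lV$. The unmeasured subspace is $(R_lV)^\perp\otimes(R_l'V')^\perp$, so entry $(a,b)$ has leverage
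$$
p_{ab}=1-(1-\pi_a)(1-\pi_b')\le\pi_a+\pi_b'.\tag{19}
$$

Under $\mathbb Q$, rotation invariance makes the matrices (18) jointly independent of all the signs. Hence $V$ and $V'$ are independent of the signs, however adaptively they were chosen.

We can now use the flattening argument of Ailon and Chazelle (2009), in the form given by Tropp (2011). Condition on $V$, and let the columns of $O$ be an orthonormal basis of it. Then $\sqrt{n\pi_a}$ has the law of $|O^\top\chi|$, where $\chi$ is a vector of independent signs. This is a convex 1-Lipschitz function with mean at most $\sqrt T$. Such a function exceeds its mean by more than $t$ with probability at most $e^{-t^2/8}$ (Ledoux, 1997). Thus
$$
\mathbb Q\big(\sqrt{n\pi_a}>\sqrt T+t\big)\le e^{-t^2/8},\tag{20}
$$
and the same holds for $\pi_b'$.

By (19) and (20), $\Theta_j\le C_jLn^2(T/n)^3=C_j\delta^2$. Theorem 7 gives part 1.

For part 2, take $p=32\lambda/n$. Inequality (20) with $t^2=8\lambda$ shows that the largest leverage exceeds $p$ with $\mathbb Q$-probability at most $2Lne^{-\lambda}$. For small enough $c$, Theorem 9 applies and its exponential factor is at most $e^{\lambda/2}$. Hence $\mathbb P(E)^2\le3Lne^{-\lambda/2}$.

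For part 3, put $b=n/T$ and write $\mathsf H_n=\mathsf H_T\otimes\mathsf H_b$. Query every layer at $e_i\otimes e_1$, $i=1,\dots,T$. Their images under $R_l'$ span the vectors that are constant on consecutive blocks of length $b$. The record, which contains the signs, therefore determines $N=LnT$ independent variables $Y_i$. Each is a sum of $b$ noise entries divided by $\sqrt b$.

The variable $H_4(Y_i;1)$ has mean $0$ under $\mathbb Q$ and $-6/(5b)$ under $\mathbb P$. Under both laws, its third absolute moment is bounded uniformly in $b$. Its variance is positive for each $b$ and tends to $24$, so it lies in $[c,C]$.

Since $\sqrt N/b=\delta$, Chebyshev's inequality for $\sum_iH_4(Y_i;1)$ gives $\mathrm{TV}\ge1-C/\delta^2$. The Berry–Esseen theorem, applied to the event that this sum is negative, gives
$$
\mathrm{TV}\ge c\min\{1,\delta\}-CN^{-1/2}.
$$
As $N^{-1/2}\le\min\{1,\delta\}/T$, the last term is absorbed when $T\ge T_0$. ∎

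**Remark 11.** Without rotations, (19) and Theorem 7 still give
$$
\mathrm{TV}^2\le Cn\sum_{l=1}^L\mathbb E_{\mathbb Q}\sum_{a=1}^n\big(\pi_{l,a}^3+(\pi_{l,a}')^3\big).
$$
Here the scores belong to the spans of the backpropagated vectors and the activations at layer $l$. This is an explicit condition on the latent geometry. Some condition is necessary, since a single query at $e_1$ reveals a whole column of uniform residuals.

### 4.3 Closed-loop stability

Consider a time-invariant measurable plant with independent, identically distributed disturbances. Its controller applies each matrix (18) once per time step. Let $x_t$ be the joint state of plant and controller.

Theorem 10 applies directly to the event that $x_t$ leaves a safe set within $T$ steps. For an infinite horizon, suppose that the weights are requantized every $T$ steps with fresh signs and dither.

**Corollary 12.** Let $V\ge0$ be measurable, and let $\alpha,b,M\ge0$. Suppose that, from every initial state $x$, the Gaussian loop satisfies
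$$
\mathbb E_{\mathbb Q}V(x_T)\le\alpha V(x)+b.
$$
Suppose also that $V(x_T)\le M(V(x)+1)$ for all weights and disturbances. If $\alpha+CM\delta<1$, then the quantized loop satisfies
$$
\limsup_{i\to\infty}\mathbb E_{\mathbb P}V(x_{iT})\le\frac{b+CM\delta}{1-\alpha-CM\delta}.
$$

**Proof.** Given its initial state, each block of $T$ steps is a $T$-pass procedure. By Theorem 10,
$$
\mathbb E_{\mathbb P}V(x_T)\le\alpha V(x)+b+CM\delta\,(V(x)+1).
$$
Iterate this inequality over the blocks. ∎

## 5. Conclusion

Frozen quantization noise behaves as Gaussian noise under arbitrary adaptive linear access, as long as the cubic leverage sum is small in the Gaussian model. Randomized Hadamard rotations enforce this condition for every network and feedback loop with $LT^3=o(n)$, and this range cannot be enlarged. Safety probabilities and drift conditions of the smooth surrogate then carry over to the quantized system.

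The results require residuals with a density, so they do not cover the two-point residuals of stochastic rounding. The constants have not been optimized. The lower bound in Theorem 10 uses the rotation signs, and the horizon for an observer who never learns them remains open.
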